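# A short proof of the Lebesgue type inequalities for greedy approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider greedy approximation in a Hilbert space with respect to a dictionary of coherence $M$. We give a short elementary proof that, if $mM<1/6$, the error of the Orthogonal Greedy Algorithm after $m$ steps is at most $(1-6mM)^{-1}$ times the error of best $m$-term approximation. This implies the main theorem of Donoho, Elad and Temlyakov, and its improvement by Livshitz, with a smaller constant and without extra iterations. The proof rests on one comparison of coefficients. The same comparison sharpens the inequality of Donoho, Elad and Temlyakov for the Pure Greedy Algorithm.

## 1. Introduction

By a classical inequality of Lebesgue, the uniform error of the $n$th Fourier sum of a continuous periodic function exceeds the error of its best trigonometric approximation of order $n$ by at most a factor of order $\ln n$. Estimates that compare a concrete method with the best approximation in this way are said to be of Lebesgue type. Donoho, Elad and Temlyakov [DET] proved such estimates for two greedy algorithms with respect to redundant systems. Our aim is to obtain them, in a stronger form, by a much shorter argument.

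Let $H$ be a real or complex Hilbert space. A *dictionary* is a set $\mathcal D\subset H$ of unit vectors with dense span. Its *coherence* is
$$M:=\sup\{|\langle g,h\rangle| : g,h\in\mathcal D,\ g\ne h\}.$$
Write $\Sigma_m$ for the set of linear combinations of at most $m$ elements of $\mathcal D$, and put
$$\sigma_m(f):=\inf_{s\in\Sigma_m}\|f-s\|.$$
As in [DET], we suppose that the maxima in the algorithms below are attained. Ties may be broken in any way. Logarithms $\log$ are to the base 2.

**Pure Greedy Algorithm (PGA).** Start from $f_0:=f$. Given $f_n$, select $\varphi_{n+1}\in\mathcal D$ maximizing $|\langle f_n,g\rangle|$ over $g\in\mathcal D$, and put
$$f_{n+1}:=f_n-\langle f_n,\varphi_{n+1}\rangle\varphi_{n+1}.$$

It was shown in [DET, Theorem 2] that
$$\|f_S\|^2\le 2\|f\|\bigl(\sigma_S(f)+5MS\|f\|\bigr),\qquad S\le 1/(2M).\tag{1.1}$$
Further results on the PGA for incoherent dictionaries can be found in [GV] and [TZ]. We prove the following sharper form of (1.1).

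**Theorem 1.** *Let $\mathcal D$ have coherence $M$. For every $f\in H$ and $m\ge1$,*
$$\|f_m\|\le\sigma_m(f)+8mM\|f\|.\tag{1.2}$$

Our main result concerns the second algorithm.

**Orthogonal Greedy Algorithm (OGA).** Start from $f_0^o:=f$. Given $f_n^o$, select $\varphi_{n+1}\in\mathcal D$ maximizing $|\langle f_n^o,g\rangle|$ over $g\in\mathcal D$. Let $f_{n+1}^o$ be $f$ minus its orthogonal projection onto $\operatorname{span}(\varphi_1,\dots,\varphi_{n+1})$.

Improving the constants of Gilbert, Muthukrishnan and Strauss [GMS], Tropp [Tr] obtained
$$\|f_m^o\|\le(1+6m)^{1/2}\sigma_m(f),\qquad m<1/(3M).\tag{1.3}$$
The main achievement of [DET] was to remove the growing factor in (1.3), at the price of additional steps. Theorem 3 of that paper states that
$$\|f_S^o\|^2\le2\|f_k^o\|\bigl(\sigma_{S-k}(f_k^o)+3MS\|f_k^o\|\bigr),\qquad 0\le k\le S\le1/(2M).\tag{1.4}$$
Iterating (1.4), with (1.3) as the starting point, the authors prove their main theorem [DET, Theorem 4 and Corollary 1]: if $m\le0.05M^{-2/3}$, then
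$$\|f^o_{m(2^l-1)}\|\le6m^{2^{-l}}\sigma_m(f),\qquad l\ge1,\quad 2^l\le\log m,\tag{1.5}$$
and, for $m\ge2$,
$$\|f^o_{[m\log m]}\|\le24\sigma_m(f).\tag{1.6}$$
(For $m=1$ no step is made in (1.6), so this case has to be excluded.)

Temlyakov and Zheltov [TZ] enlarged the range of $m$. Livshitz [L] then proved
$$\|f_{2m}^o\|\le3\sigma_m(f),\qquad m\le1/(20M).\tag{1.7}$$
This is the earlier result closest to ours. Its proof, in the arXiv version, follows the residual from step to step through eleven lemmas. See [SCYZX] for an extension and an improvement of the constant.

Another approach uses the restricted isometry property, which is a weaker assumption than small coherence. It leads to $\|f^o_{Am}\|\le C\sigma_m(f)$ with constants $A>1$ and $C$. This result is due to Zhang [Z]; see [MMRT] for a recent account. A simplified proof by Cohen, Dahmen and DeVore [CDD] combines an estimate for the decay of the residual with an induction over the levels of $\sigma_k(f)$.

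We show that for incoherent dictionaries the additional steps are not needed, and that the proof becomes simpler without them.

**Theorem 2.** *Let $\mathcal D$ have coherence $M$, and let $m\ge1$ satisfy $mM<1/6$. For every $f\in H$,*
$$\|f_m^o\|\le\frac{\sigma_m(f)}{1-6mM}.\tag{1.8}$$

**Corollary 1.** *If $m\le1/(20M)$, then $\|f_n^o\|\le\frac{10}{7}\sigma_m(f)$ for all $n\ge m$. In particular, (1.5), (1.6) and (1.7) hold in the ranges stated.*

**Corollary 2.** *The inequalities (1.1) and (1.4) hold for all $S\ge1$ and $0\le k\le S$.*

To our knowledge Theorem 2 is new. Its range of $m$ is smaller than that of (1.3) by a factor of two. The constant in (1.8) is $1+O(mM)$ as $mM\to0$, and Remark 2.1 shows that this order cannot be improved for $m\ge2$.

The idea of the proof is to let the algorithm finish first. We then expand $f$, once, over the selected elements together with the elements of a competing $m$-term approximant. In this expansion the coefficient of an element does not change until that element is selected. It follows that each selected coefficient is nearly as large as each coefficient that was missed, so the algorithm behaves like thresholding in a nearly orthonormal basis.

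The separate ingredients are known. Comparing the greedy choice with the largest coefficient is the usual device in coherence arguments [GMS], [Tr], [L]. The union of the two supports is used in [Z] and [CDD], and Livshitz [L] charges the missed elements to the steps made outside the competing support. Our final comparison of two set differences is the standard argument for thresholding in a basis [T], [KT]. What we add is the reduction of the greedy algorithms to that argument. The proofs below use no outside results.

## 2. Proofs

Throughout, $\delta:=2mM$. The first lemma is standard (compare [DET, Lemma 2.1] and [L, Lemma 1]).

**Lemma 2.1.** *Let $U\subset\mathcal D$, $\#U\le2m$, and $h=\sum_{g\in U}a_gg$. Then*
$$|\langle h,\varphi\rangle-a_\varphi|\le M\sum_{g\in U}|a_g|\le\delta\max_{g\in U}|a_g|,\qquad\varphi\in U,\tag{2.1}$$
$$(1-\delta)\sum_{g\in U}|a_g|^2\le\|h\|^2\le(1+\delta)\sum_{g\in U}|a_g|^2.\tag{2.2}$$

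*Proof.* The identity $\langle h,\varphi\rangle-a_\varphi=\sum_{g\ne\varphi}a_g\langle g,\varphi\rangle$ gives (2.1). The off-diagonal terms of $\langle h,h\rangle$ contribute at most $M(\sum|a_g|)^2\le\delta\sum|a_g|^2$ in modulus, which gives (2.2). $\square$

**Lemma 2.2.** *Let $U\subset\mathcal D$, $\#U\le 2m$, and $r=w+\sum_{g\in U}a_gg$ with $w\perp U$. If $\varphi\in U$ maximizes $|\langle r,g\rangle|$ over $g\in U$, then*
$$|a_\varphi|\ge(1-2\delta)\max_{g\in U}|a_g|.$$

*Proof.* Let $\alpha:=\max|a_g|=|a_\psi|$. Two applications of (2.1) give
$$\alpha-\delta\alpha\le|\langle r,\psi\rangle|\le|\langle r,\varphi\rangle|\le|a_\varphi|+\delta\alpha.\qquad\square$$

**Proof of Theorem 2.** Here $\delta<1/3$. We may assume $f_m^o\ne0$. Then $\varphi_1,\dots,\varphi_m$ are distinct, because for $n<m$ the nonzero residual $f_n^o$ is orthogonal to $\varphi_1,\dots,\varphi_n$ but not to all of $\mathcal D$.

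Take any $s\in\Sigma_m$, say $s\in\operatorname{span}T$ with $T\subset\mathcal D$ and $\#T\le m$. Put $\Lambda:=\{\varphi_1,\dots,\varphi_m\}$ and $U:=\Lambda\cup T$, and write
$$f=w+\sum_{g\in U}c_gg,\qquad w\perp U.\tag{2.3}$$
Let $A:=T\setminus\Lambda$ and $B:=\Lambda\setminus T$. Since $\#T\le\#\Lambda$, we have $\#A\le\#B$.

Consider $\varphi=\varphi_{n+1}\in B$. The residual $f_n^o$ differs from $f$ by a combination of $\varphi_1,\dots,\varphi_n$. It therefore has an expansion of the form (2.3) in which $w$, the coefficient of $\varphi$ and the coefficients on $A$ are unchanged. Lemma 2.2, applied to $r=f_n^o$, gives
$$(1-2\delta)|c_\psi|\le|c_\varphi|\qquad\text{for all }\psi\in A,\ \varphi\in B.$$
As $\#A\le\#B$, it follows that
$$(1-2\delta)^2\sum_{g\in A}|c_g|^2\le\sum_{g\in B}|c_g|^2.\tag{2.4}$$

Put $y:=w+\sum_{g\in A}c_gg$. Subtracting $s$ from $f$ does not change the coefficients on $B$. Hence, by (2.2),
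$$\|y\|^2\le\|w\|^2+(1+\delta)\sum_{g\in A}|c_g|^2,\qquad
\|f-s\|^2\ge\|w\|^2+(1-\delta)\sum_{g\in B}|c_g|^2.$$
Together with (2.4) this yields
$$\|y\|\le K\|f-s\|,\qquad K:=\frac1{1-2\delta}\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^{1/2}\le\frac1{(1-2\delta)(1-\delta)}\le\frac1{1-3\delta}.\tag{2.5}$$
Finally, $f-y\in\operatorname{span}\Lambda$, so $\|f_m^o\|\le\|y\|$. Taking the infimum over $s$ gives (1.8). $\square$

**Proof of Corollary 1.** The norms $\|f_n^o\|$ do not increase, and $6mM\le3/10$. So the first claim follows from (1.8), and it contains (1.7). Since $M\le1$, the condition $m\le0.05M^{-2/3}$ implies $m\le1/(20M)$. The numbers of steps in (1.5) and (1.6) are at least $m$, and the constants there exceed $10/7$. $\square$

This completes the proof of the main theorem of [DET]. We turn to the PGA, which may select an element more than once.

**Proof of Theorem 1.** Since $\|f_m\|\le\|f\|$, we may assume $\delta<1/3$. Take $s\in\Sigma_m$ and define $T$, $\Lambda$, $U$ and the expansion (2.3) as above, now with the elements selected by the PGA. For $n\le m$ write
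$$f_n=w+\sum_{g\in U}c_g^ng,\qquad c^0_g=c_g,\qquad \alpha_n:=\max_{g\in U}|c_g^n|.$$
Step $n+1$ changes only the coefficient of $\varphi=\varphi_{n+1}$, replacing it by $c_\varphi^n-\langle f_n,\varphi\rangle$. By (2.1) and Lemma 2.2,
$$|c_\varphi^{n+1}|\le M\sum_{g\in U}|c_g^n|\le\delta\alpha_n\le(1-2\delta)\alpha_n\le|c_\varphi^n|.$$
Thus no coefficient ever grows in modulus. Once an element has been selected, its coefficient is bounded by $\eta:=M\sum_{g\in U}|c_g|$. There are two cases.

*The elements $\varphi_1,\dots,\varphi_m$ are distinct.* Then $f_m=y+z$, with $y$ as above and $z:=\sum_{g\in\Lambda}c_g^mg$. The derivation of (2.5) used only distinctness, the selection rule, and the fact that the $n$th residual differs from $f$ by a combination of $\varphi_1,\dots,\varphi_n$. So $\|y\|\le K\|f-s\|$ here as well.

*Some $\varphi_{n+1}$, $n<m$, has been selected before.* Then Lemma 2.2 gives $\alpha_m\le\alpha_n\le\eta/(1-2\delta)$. We write $f_m=w+z$ with $z:=\sum_{g\in U}c_g^mg$, and note that $\|w\|\le\|f-s\|$.

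In both cases $z$ has at most $2m$ coefficients, each bounded by $\eta/(1-2\delta)$. By (2.2) and the Cauchy–Schwarz inequality,
$$\|z\|^2\le\frac{(1+\delta)\,2m\,\eta^2}{(1-2\delta)^2},\qquad
\eta^2\le2mM^2\sum_{g\in U}|c_g|^2\le\frac{2mM^2\|f\|^2}{1-\delta}.$$
Hence $\|z\|\le K\delta\|f\|$, and in both cases $\|f_m\|\le K(\|f-s\|+\delta\|f\|)$. Taking the infimum over $s$ and using $K\le(1-3\delta)^{-1}$, we get
$$\|f_m\|\le\sigma_m(f)+\delta\|f\|+3\delta\|f_m\|\le\sigma_m(f)+4\delta\|f\|.\qquad\square$$

**Proof of Corollary 2.** To get (1.1), multiply (1.2) with $m=S$ by the inequality $\|f_S\|\le\|f\|$.

For the OGA we have $\|f_S^o\|\le\sigma_S(f)+6MS\|f_S^o\|$. This is (1.8) if $6MS<1$, and it is trivial otherwise. Since $f-f_k^o\in\Sigma_k$, we also have $\sigma_S(f)\le\sigma_{S-k}(f_k^o)$. Using $\|f_S^o\|\le\|f_k^o\|$ twice, we obtain
$$\|f_S^o\|^2\le\|f_k^o\|\bigl(\sigma_{S-k}(f_k^o)+6MS\|f_k^o\|\bigr),$$
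which implies (1.4). $\square$

**Remark 2.1.** The constant in (1.8) cannot be replaced by one smaller than $1+mM/4$ when $m\ge2$. Indeed, let $0<\nu:=(m-1)M<1$. In $\mathbb R^{2m}$ take orthonormal vectors $e_1,\dots,e_m$, and unit vectors $\psi_1,\dots,\psi_m$ orthogonal to them with $\langle\psi_i,\psi_j\rangle=-M$ for $i\ne j$. Such $\psi_j$ exist, because the prescribed Gram matrix has the positive eigenvalues $1+M$ and $1-\nu$. These $2m$ vectors form a dictionary of coherence $M$.

The element
$$f:=\sum_{i=1}^m e_i+\frac1{1-\nu}\sum_{j=1}^m\psi_j$$
has inner product 1 with each of them. Removing one of the $e_i$ from $f$ does not affect the other inner products, so the OGA may select $e_1,\dots,e_m$. Then $\|f_m^o\|^2=m/(1-\nu)$, while $0<\sigma_m(f)^2\le m$. Therefore
$$\|f_m^o\|\ge(1-\nu)^{-1/2}\sigma_m(f)\ge(1+mM/4)\,\sigma_m(f).$$

## References

[CDD] A. Cohen, W. Dahmen and R. DeVore, *Orthogonal Matching Pursuit under the Restricted Isometry Property*, Constr. Approx. **45** (2017), 113–127; arXiv:1506.04779.

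[DET] D.L. Donoho, M. Elad and V.N. Temlyakov, *On the Lebesgue type inequalities for greedy approximation*, IMI Preprint 2006:01, University of South Carolina; J. Approx. Theory **147** (2007), 185–195. Theorem numbers refer to the preprint.

[GMS] A.C. Gilbert, S. Muthukrishnan and M.J. Strauss, *Approximation of functions over redundant dictionaries using coherence*, Proc. 14th Annual ACM-SIAM Symposium on Discrete Algorithms (2003), 243–252.

[GV] R. Gribonval and P. Vandergheynst, *On the exponential convergence of matching pursuits in quasi-incoherent dictionaries*, IEEE Trans. Inform. Theory **52** (2006), 255–261.

[KT] S.V. Konyagin and V.N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. **5** (1999), 365–379.

[L] E.D. Livshitz, *On the optimality of the Orthogonal Greedy Algorithm for $\mu$-coherent dictionaries*, J. Approx. Theory **164** (2012), 668–681. Constants and lemma numbers refer to arXiv:1003.5349.

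[MMRT] M. Makurin, Yu. Malykhin, K. Ryutin and V. Temlyakov, *Some theoretical and practical results on noisy signals recovery*, arXiv:2609.11765 (2026).

[SCYZX] C. Shao, J. Chang, P. Ye, W. Zhang and S. Xing, *Almost optimality of the orthogonal super greedy algorithm for $\mu$-coherent dictionaries*, Axioms **11** (2022), 186.

[T] V.N. Temlyakov, *The best $m$-term approximation and greedy algorithms*, Adv. Comput. Math. **8** (1998), 249–265.

[TZ] V.N. Temlyakov and P. Zheltov, *On performance of greedy algorithms*, J. Approx. Theory **163** (2011), 1134–1145.

[Tr] J.A. Tropp, *Greed is good: algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory **50** (2004), 2231–2242.

[Z] T. Zhang, *Sparse recovery with orthogonal matching pursuit under RIP*, IEEE Trans. Inform. Theory **57** (2011), 6215–6221.
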